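\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sh}{sh}

\begin{document}
\begin{center}
\textbf{\LARGE Infinite Sequences of Inequalities among Subdivided Symmetric Divergence Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cut the segment joining two probability distributions into $N$ equal steps, add the divergences between neighbouring points, and multiply by $N$. For the \textit{Hellinger discrimination}, $N=2$ gives four times Taneja's \textit{d-divergence} and $N\to\infty$ gives one eighth of the \textit{J-divergence}. His inequality $h\le 4d\le J/8$ therefore compares three terms of one sequence. For each of his two one-parameter families, we find all real parameters for which the subdivided measures are monotone in $N$. For his seven particular measures, we show that the differences of every order, suitably weighted and signed, are convex, and we decide every comparison between two subdivisions. Infinitely many of the valid inequalities have a difference that is not convex. Monotonicity is also proved for the J-divergence of type $s$ of positive definite density matrices, in Petz's form for $-1\le s\le2$ and in the sandwiched form for $\frac12\le s\le 2$ ($s\ne0,1$). The latter includes the \textit{fidelity}.
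\end{abstract}

\section{Introduction}

For $n\ge2$, write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\}.
\]
Given $P,Q\in\Gamma_n$, put $m_i=(p_i+q_i)/2$. We shall work with seven symmetric measures.

\medskip\noindent\textbf{$\bullet$ Hellinger Discrimination and d-Divergence}
\[
h(P\|Q)=1-\sum_{i=1}^n\sqrt{p_iq_i},\qquad
d(P\|Q)=1-\sum_{i=1}^n\frac{\sqrt{p_i}+\sqrt{q_i}}2\sqrt{m_i}.
\]
\textbf{$\bullet$ Triangular Discrimination and Symmetric Chi-square Divergence}
\[
\Delta(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
\Psi(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]
\textbf{$\bullet$ J-Divergence}
\[
J(P\|Q)=\sum_{i=1}^n(p_i-q_i)\ln\frac{p_i}{q_i}.
\]
\textbf{$\bullet$ Jensen-Shannon and Arithmetic-Geometric Mean Divergences}
\[
I(P\|Q)=\frac12\sum_{i=1}^n\Big(p_i\ln\frac{p_i}{m_i}+q_i\ln\frac{q_i}{m_i}\Big),\qquad
T(P\|Q)=\sum_{i=1}^n m_i\ln\frac{m_i}{\sqrt{p_iq_i}}.
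\]

An inequality between measures is always meant for all $n$ and all $P,Q\in\Gamma_n$, and \textit{convex} means jointly convex in $(P,Q)$. Taneja \cite{tan1,tan2} has the chain
\begin{equation}\label{chain}
\tfrac14\Delta\le I\le h\le4d\le\tfrac18J\le T\le\tfrac1{16}\Psi .
\end{equation}
In \cite{tan2} he considers the differences that contain $d$, such as $D_{dh}=4d-h$ and $D_{Jd}=\frac18J-4d$, studies their convexity, and compares them with the other differences. One of the relations stated there is $D_{Jh}\le4D_{Jd}$. Longer finite chains appear in \cite{tan3}.

Our starting point is the identity
\begin{equation}\label{mid}
4d(P\|Q)=2\Big[h\Big(P\Big\|\frac{P+Q}2\Big)+h\Big(\frac{P+Q}2\Big\|Q\Big)\Big].
\end{equation}
The same halving leaves $J$ unchanged. We ask what becomes of (\ref{chain}), and of the inequalities among its differences, when the segment from $P$ to $Q$ is cut into any number of equal steps. Theorems \ref{orders}, \ref{main} and \ref{table} give the answer. Theorem \ref{quantum} treats density matrices in restricted ranges of the parameter.

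Several related facts are known. The operation in (\ref{mid}) is, up to a factor, the JS-symmetrization of Nielsen \cite{nie}. De Ponti \cite{dep} iterates an operation in which the intermediate point is optimized instead. The measure $J$ is the integral of the Fisher information along the segment \cite{ama}, and Crooks \cite{cro} bounds such integrals from below by sums of Jensen-Shannon divergences. For the square of a metric, the triangle and Cauchy-Schwarz inequalities compare $M$ steps with $N$ steps when $M$ divides $N$. This argument does not apply to partitions that are not nested.

The closest result we know for such partitions is due to Bennett and Jameson \cite{bej}. For a convex function whose derivative is convex or concave, the midpoint sums increase with $N$ and the trapezoidal sums decrease. This gives the monotonicity in Theorem \ref{main} for the two measures $\Delta$ and $\Psi$.

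We shall use three standard lemmas. The first is due to Csisz\'ar \cite{csi} and the second to Biernacki and Krzy\.z \cite{bik}.

\begin{lemma}\label{csi}
For convex $f$ on $(0,\infty)$ with $f(1)=0$, the measure $C_f(P\|Q)=\sum_iq_if(p_i/q_i)$ is nonnegative and convex.
\end{lemma}

\begin{lemma}\label{ratio}
Let $\sum a_jy^j$ and $\sum b_jy^j$ be entire, with all $b_j>0$. If $a_j/b_j$ is monotone in $j$, then the quotient of the two series is monotone in the same sense for $y>0$.
\end{lemma}

\begin{lemma}\label{sign}
Let $S$ be continuous and of polynomial growth on $[0,\infty)$. Suppose that $S\ge0$ on $(0,z_0)$ and $S\le0$ on $(z_0,\infty)$, where $0\le z_0<\infty$. Then $e^{2xz_0}\int_0^\infty e^{-2xz}S(z)\,dz$ is nondecreasing in $x>0$.
\end{lemma}

The third holds because $e^{2x(z_0-z)}S(z)$ is nondecreasing in $x$ for each $z$.

\section{Generalized Measures and their Subdivisions}

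The two families considered in \cite{tan1,tan2} are
\begin{align*}
\zeta_s(P\|Q)&=\frac1{s(s-1)}\Big[\sum_{i=1}^n\big(p_i^sq_i^{1-s}+p_i^{1-s}q_i^s\big)-2\Big],\\
\xi_s(P\|Q)&=\frac1{s(s-1)}\Big[\sum_{i=1}^n\frac{p_i^{1-s}+q_i^{1-s}}2\,m_i^s-1\Big],
\end{align*}
for real $s$, with limits taken at $s=0,1$. Both $s$ and $1-s$ occur as the index of $\xi$ in \cite{tan2}; we follow the generating function used there. Thus
\begin{gather*}
\zeta_{1/2}=8h,\qquad\zeta_0=\zeta_1=J,\qquad\zeta_2=\tfrac12\Psi,\\
\xi_{-1}=\tfrac14\Delta,\quad\xi_0=I,\quad\xi_{1/2}=4d,\quad\xi_1=T,\quad\xi_2=\tfrac1{16}\Psi .
\end{gather*}

Let $P_t=(1-t)P+tQ$. For a symmetric measure $C$ and a positive integer $N$, define the \textit{$N$-fold subdivision}
\begin{equation}\label{def}
C^{[N]}(P\|Q)=N\sum_{j=1}^NC\big(P_{(j-1)/N}\|P_{j/N}\big).
\end{equation}
We have the following particular cases:

\smallskip\noindent
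(i) $C^{[1]}=C$ and $(C^{[M]})^{[N]}=C^{[MN]}$;

\noindent
(ii) $h^{[2]}=4d$, and hence $(4d)^{[N]}=h^{[2N]}$;

\noindent
(iii) $J^{[N]}=J$, since the logarithms telescope.

\smallskip\noindent
The subdivisions of the members of (\ref{chain}) are therefore $\frac18J$ and the five sequences
\[
\Delta_N=\tfrac14\Delta^{[N]},\quad I_N=I^{[N]},\quad h_N=h^{[N]},\quad T_N=T^{[N]},\quad\Psi_N=\tfrac1{16}\Psi^{[N]}.
\]

Let $\mathcal F$ be the class of measures $C_f$ with $f$ convex and continuously differentiable, $f(1)=0$ and $f(y)=yf(1/y)$. These conditions force $f'(1)=0$. The class contains $\frac18\zeta_s$ and $\xi_s$, and for them $f''(1)=\frac14$. Call $\kappa(x)=xf(1+1/x)$ the \textit{profile} of $C=C_f$. Then
\begin{equation}\label{prof}
C(P\|Q)=\sum_{p_i\ne q_i}|p_i-q_i|\,\kappa\Big(\frac{\min(p_i,q_i)}{|p_i-q_i|}\Big).
\end{equation}
The map $g(x)\mapsto xg(1/x)$ preserves convexity. So the profiles of $\mathcal F$ are exactly the convex, continuously differentiable functions on $(0,\infty)$ that tend to $0$ at infinity.

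For $P=(\frac{1+u}2,\frac{1-u}2)$ and $Q=(\frac{1-u}2,\frac{1+u}2)$ with $0<u<1$, the value of (\ref{prof}) is
\begin{equation}\label{phi}
\phi(u)=2u\,\kappa\Big(\frac{1-u}{2u}\Big).
\end{equation}
Hence any measure of the form (\ref{prof}) determines its profile. It is nonnegative if and only if $\kappa\ge0$, and it can be convex only if $\kappa$ is convex.

The next theorem turns subdivision into a change of scale. The device is the one behind Gauss's multiplication formula and its generalizations \cite{maz}.

\begin{theorem}\label{rate}
Let $C=C_f\in\mathcal F$ have profile $\kappa$. There is a unique continuous function $\ell$ on $(0,\infty)$, called the rate of $C$, such that $\ell(\infty)=0$ and $\kappa(x)=\int_x^{x+1}\ell(y)\,dy$. It is nonnegative and nonincreasing. The measure $C^{[N]}$ belongs to $\mathcal F$ and has rate $N\ell(Nx)$. Moreover:

(i) $C^{[N]}/N$ is nonincreasing in $N$;

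(ii) if $f''(1)=\frac14$, then $C^{[N]}\to\frac18J$ pointwise;

(iii) $C$ is, for every $N$, the $N$-fold subdivision of a member of $\mathcal F$ if and only if $\ell$ is convex.
\end{theorem}

\begin{proof}
The function $-\kappa'$ is nonnegative, nonincreasing and integrable at infinity. So $\ell(x)=-\sum_{j\ge0}\kappa'(x+j)$ converges uniformly on every $[x_0,\infty)$, $x_0>0$, and has the stated properties. Two solutions differ by a periodic function that vanishes at infinity, which proves uniqueness. By (\ref{def}) and (\ref{prof}), the profile of $C^{[N]}$ is
\begin{equation}\label{kN}
\kappa_N(x)=\sum_{j=0}^{N-1}\kappa(Nx+j)=\int_x^{x+1}N\ell(Ny)\,dy .
\end{equation}
This gives the assertions about $C^{[N]}$, and also (i).

In (ii) we have $-\kappa'(x)\sim1/(8x^2)$, and so $\ell(x)\sim1/(8x)$, as $x\to\infty$. Thus $\kappa_N(x)\to\frac18\ln(1+1/x)$, the profile of $\frac18J$.

In (iii), a measure whose $N$-fold subdivision is $C$ must have rate $N^{-1}\ell(x/N)$. The corresponding profile is convex exactly when $x\mapsto N\int_x^{x+1/N}\ell(y)\,dy$ is convex. These averages are convex if $\ell$ is. They converge to $\ell$, which gives the converse.
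\end{proof}

\section{Differences of Subdivided Measures and their Convexity}

Suppose that, for some $C\in\mathcal F$, the function (\ref{phi}) satisfies
\begin{equation}\label{rj}
\phi''(u)=\sum_{j\ge0}(j+1)r_ju^{2j},
\end{equation}
where $r_0=1$ and the $r_j$ grow at most polynomially. Define the \textit{symbol} of $C$ by
\[
R(z)=\frac1{\sinh z}\sum_{j\ge0}r_j\frac{z^{2j+1}}{(2j+1)!}=1+cz^2+O(z^4),\qquad c=\frac{r_1-1}6 .
\]
It has polynomial growth on $[0,\infty)$.

\begin{property}\label{sym}
The rate of $C$ is $\ell(x)=\frac14\int_0^\infty e^{-2xz}R(z)\,dz$. The profile of $C^{[N]}$ is
\begin{equation}\label{lap}
\int_0^\infty e^{-2xz}\,\frac{1-e^{-2z}}{8z}\,S(z)\,dz
\end{equation}
with $S(z)=R(z/N)$.
\end{property}

\begin{proof}
Integrating (\ref{rj}) twice and using (\ref{phi}), we get
\[
\kappa(x)=\frac14\sum_{j\ge0}\frac{r_j}{(2j+1)(2x+1)^{2j+1}}
=\frac14\int_0^\infty e^{-(2x+1)z}\,\frac{\sinh z}z\,R(z)\,dz .
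\]
This is the integral of the stated function $\ell$ over $[x,x+1]$. Now apply (\ref{kN}).
\end{proof}

For any continuous $S$ of polynomial growth, we say that the measure with profile (\ref{lap}) has symbol $S$.

\begin{property}\label{pos}
(i) A measure with nonnegative symbol is nonnegative and convex.

(ii) If $S(z)\sim az^2$ as $z\to0$, with $a\ne0$, then the profile is asymptotic to $a/(16x^3)$ as $x\to\infty$.
\end{property}

\begin{proof}
If $S\ge0$, then (\ref{lap}) is smooth, convex and tends to $0$, so Lemma \ref{csi} applies. For (ii), substitute $z=y/x$ and use dominated convergence.
\end{proof}

Both families satisfy (\ref{rj}). For $\xi_s$ we have $\phi''(u)=\frac12[(1+u)^{-1-s}+(1-u)^{-1-s}]$, so that
\begin{equation}\label{rxi}
r_{j+1}=\frac{(2j+1+s)(2j+2+s)}{(2j+1)(2j+4)}\,r_j,\qquad c=\frac{s^2+3s-2}{24}.
\end{equation}
For $\frac18\zeta_s$ we have
\[
\phi''(u)=\frac{\cosh\big((2s-1)\operatorname{artanh}u\big)}{(1-u^2)^{3/2}}
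=\frac{1+4s(s-1)\phi(u)}{(1-u^2)^2}.
\]
The first expression shows that all $r_j$ are positive. The second gives, for $j\ge1$ and with $r_{-1}=0$,
\begin{equation}\label{rzeta}
(j+1)(r_j-r_{j-1})=(j-1)(r_{j-1}-r_{j-2})+\frac{2s(s-1)}{2j-1}\,r_{j-1}.
\end{equation}

Let $\omega(z)=\sum_{j\ge0}z^{2j+1}/(4^jj!(j+1)!)$, which is twice the modified Bessel function of order one. Summing the series, we obtain the following symbols.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
\text{measure}&r_j&\text{symbol}&c\\\hline
\frac14\Delta&1,0,0,\dots&R_\Delta=z/\sinh z&-1/6\\
I&1/(j+1)&R_I=(2/z)\tanh(z/2)&-1/12\\
h&(2j+1)!/(4^jj!(j+1)!)&R_h=\omega(z)/\sinh z&-1/24\\
\frac18J&1&1&0\\
T&2-1/(j+1)&R_T=2-R_I&1/12\\
\frac1{16}\Psi&2j+1&R_\Psi=z\coth z&1/3
\end{array}
\]

Let $A$ stand for one of the letters $\Delta,I,h,T,\Psi$, let $c_A$ be its entry in the last column, and put $A_\infty=\frac18J$. For $k\ge1$ and $1\le N_0<\dots<N_k\le\infty$, define the \textit{difference of order $k$}
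\[
D_A(N_0,\dots,N_k)=\varepsilon_A\sum_{i=0}^k\frac{A_{N_i}}{\prod_{l\ne i}(N_l^{-2}-N_i^{-2})},
\]
where $\varepsilon_A=1$ for $\Delta,I,h$ and $\varepsilon_A=-1$ for $T,\Psi$. For example,
\[
D_h(1,2)=\tfrac43D_{dh},\qquad D_h(1,\infty)=D_{Jh},\qquad D_h(2,\infty)=4D_{Jd}.
\]

\begin{theorem}\label{orders}
Every difference $D_A(N_0,\dots,N_k)$ is nonnegative and convex.
\end{theorem}

\begin{proof}
Its symbol is $\varepsilon_A(-1)^k$ times the divided difference of $y\mapsto R_A(z\sqrt y)$ at the points $N_i^{-2}$. By Property \ref{pos}, it suffices to show that
\begin{equation}\label{cm}
\varepsilon_A(-1)^k\frac{d^k}{dy^k}R_A(\sqrt y)\ge0\qquad(y\ge0,\ k\ge1).
\end{equation}
(i) \textbf{For $I$, $T$ and $\Psi$:} This follows from the partial fractions
\[
R_I(\sqrt y)=\sum_{j\ge1}\frac8{y+(2j-1)^2\pi^2},\qquad
R_\Psi(\sqrt y)=1+\sum_{j\ge1}\frac{2y}{y+j^2\pi^2}.
\]
(ii) \textbf{For $\Delta$ and $h$:} Let $\mu_j$ be the positive zeros of the Bessel function of order one. Then
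\[
R_\Delta(\sqrt y)=\prod_{j\ge1}\frac1{1+y/(j\pi)^2},\qquad
R_h(\sqrt y)=\prod_{j\ge1}\frac{1+y/\mu_j^2}{1+y/(j\pi)^2}.
\]
The zeros increase with the order, and those of order $\frac12$ are $j\pi$, so $\mu_j>j\pi$ \cite[Ch.~XV]{wat}. Each factor is therefore a nonnegative constant plus a positive multiple of $(y+j^2\pi^2)^{-1}$. Its derivatives alternate in sign, and this property passes to locally uniformly convergent products.
\end{proof}

\section{Sequences of Inequalities among Subdivided Measures}

The first theorem orders each sequence and its differences. The second compares different sequences.

\begin{theorem}\label{main}
(a) The sequence $\zeta_s^{[N]}$ is nondecreasing in $N$ for $0\le s\le1$, and nonincreasing for all other real $s$.

(b) The sequence $\xi_s^{[N]}$ is nondecreasing if $s^2+3s\le2$, and nonincreasing if $s\ge1$. For every other real $s$, no two of its terms are comparable.

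In particular, for $A=\Delta,I,h$ and $B=T,\Psi$,
\begin{equation}\label{seq}
A_1\le A_2\le A_3\le\dots\le\tfrac18J\le\dots\le B_3\le B_2\le B_1 .
\end{equation}

(c) Let $A$ be any of $\Delta,I,h,T,\Psi$. If $M<N\le\infty$, $M'<N'\le\infty$, $M\le M'$ and $N\le N'$, then
\[
D_A(M,N)\le D_A(M',N')\le\frac{|c_A|}{32}\sum_{i=1}^n\frac{(p_i-q_i)^4(p_i+q_i)}{p_i^2q_i^2}.
\]
In neither inequality can the right side be multiplied by a constant less than $1$.
\end{theorem}

By (\ref{kN}), the profiles of $\Delta_N$, $I_N$ and $h_N$ have finite limits as $x\to0$. With $0\ln0=0$, these are
\begin{gather*}
b_\Delta(N)=\frac14\sum_{j=1}^N\frac1{2j-1},\qquad
b_h(N)=\frac12\sum_{j=1}^N\big(\sqrt j-\sqrt{j-1}\big)^2,\\
b_I(N)=\frac12\sum_{j=1}^N\Big[j\ln j+(j-1)\ln(j-1)-(2j-1)\ln\big(j-\tfrac12\big)\Big].
\end{gather*}

\begin{theorem}\label{table}
Let $M,N$ be positive integers. Let $(A,B,\tau)$ be one of $(\Delta,I,\sqrt2)$, $(I,h,\sqrt2)$ and $(\Delta,h,2)$.

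(a) $A_M\le B_N$ if and only if $M\le\tau N$. In that case $B_N-A_M$ is convex.

(b) $B_N\le A_M$ if and only if $b_B(N)\le b_A(M)$. The difference $A_M-B_N$ is never convex.

(c) $T_M\le\Psi_N$ if and only if $N\le2M$. In that case $\Psi_N-T_M$ is convex. The inequality $\Psi_N\le T_M$ never holds.
\end{theorem}

None of the inequalities in (\ref{seq}) is an identity, by Property \ref{pos}(ii). So the two theorems decide every comparison between subdivisions of the members of (\ref{chain}). Their proofs rest on two propositions.

\begin{proposition}\label{crit}
Let $C\in\mathcal F$ satisfy (\ref{rj}). If $r_j$ is nondecreasing in $j$, then $C^{[N]}$ is nonincreasing in $N$. If $\max(r_j,0)$ is nonincreasing in $j$, then $C^{[N]}$ is nondecreasing in $N$.
\end{proposition}

\begin{proof}
In the first case $R$ is nondecreasing by Lemma \ref{ratio}, and Property \ref{sym} gives the result.

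In the second case, by (\ref{kN}), it suffices to show that $L(x)=8x\ell(x)$ is nondecreasing. Theorem \ref{rate} gives $L\ge0$. So we need only show that $L(x_1)>a>0$ implies $L(x)>a$ for all $x>x_1$. We have
\begin{equation}\label{La}
L(x)-a=2x\int_0^\infty e^{-2xz}\big(R(z)-a\big)\,dz .
\end{equation}
If $R>a$ on $(0,\infty)$, we are done. Otherwise there is a first index $j_0$ with $r_{j_0}\le a$, and then $r_j\le a$ for all $j\ge j_0$. Every term of
\[
z^{-2j_0}\big(R(z)-a\big)\sinh z=\sum_{j\ge0}\frac{r_j-a}{(2j+1)!}\,z^{2(j-j_0)+1}
\]
is nonincreasing in $z$. Hence $R-a$ satisfies the hypothesis of Lemma \ref{sign}, and (\ref{La}) stays positive beyond $x_1$.
\end{proof}

\begin{proposition}\label{sep}
Put $U_{A,k}(z)=\big(R_A(z)^{-k}-1\big)/z^2$ for $z>0$. Then $U_{\Delta,1}$, $U_{\Delta,2}$ and $U_{I,2}$ are nondecreasing, while $U_{I,1}$ and $U_{h,2}$ are nonincreasing.
\end{proposition}

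\begin{proof}
(i) \textbf{For $\Delta$:} Both functions are power series with nonnegative coefficients.

\noindent(ii) \textbf{For $I$:} With $y=z/2$,
\[
4U_{I,1}=\sum_{j\ge1}\frac2{y^2+j^2\pi^2},\qquad 4U_{I,2}=\coth^2y-\frac1{y^2}.
\]
The first function decreases. The second has derivative $2(y^{-3}-\cosh y/\sinh^3y)$, which is positive by Lazarevi\'c's inequality $(\sinh y/y)^3>\cosh y$ \cite{mit}.

\noindent(iii) \textbf{For $h$:} Write $\sinh^2z=\sum_{j\ge1}a_jz^{2j}$ and $\omega(z)^2=\sum_{j\ge1}e_jz^{2j}$. By \cite[\S5.4]{wat},
\[
a_j=\frac{2^{2j-1}}{(2j)!},\qquad e_j=\frac{4^{1-j}(2j)!}{(j-1)!\,(j+1)!\,j!^2}.
\]
Put $t_j=a_j/e_j$ and $w_j=e_j/e_{j+1}=2j(j+1)(j+2)/(2j+1)$, with $w_0=0$. Then $t_1=1$ and $t_{j+1}/t_j=4j(j+2)/(2j+1)^2$. In
\[
U_{h,2}(z)=\frac{\sinh^2z-\omega(z)^2}{z^2\omega(z)^2},
\]
the quotient of the coefficients of $z^{2j+2}$ is $(t_{j+1}-1)/w_j$ for $j\ge1$. This is the mean of $v_1,\dots,v_j$ with the positive weights $w_i-w_{i-1}$, where
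\[
v_i=\frac{t_{i+1}-t_i}{w_i-w_{i-1}}=\frac{(2i-1)\,t_i}{2i(i+1)(2i+1)},\qquad
\frac{v_{i+1}}{v_i}=\frac{4i^2}{(2i-1)(2i+3)}<1 .
\]
The means therefore decrease, and Lemma \ref{ratio} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(a) By (\ref{rzeta}) and induction, $r_j-r_{j-1}$ has the sign of $s(s-1)$ for all $j\ge1$. Apply Proposition \ref{crit}.

(b) In the factor in (\ref{rxi}), the numerator minus the denominator equals $s^2+3s-2+4j(s-1)$. If $s\ge1$, all factors are at least $1$, so $r_j$ is nondecreasing. If $s^2+3s\le2$, then $s<1$ and all factors are at most $1$. A factor is negative only when $2j+1<-s<2j+2$, which happens for at most one $j$. Hence $\max(r_j,0)$ is nonincreasing. Proposition \ref{crit} settles both cases.

Now let $s<1$ and $s^2+3s>2$, and take $M<N$. The profile $\kappa$ of $\xi_s$ is positive and has a finite limit at $0$. By (\ref{kN}), the profile of $\xi_s^{[N]}-\xi_s^{[M]}$ tends to $\sum_{j=M}^{N-1}\kappa(j)>0$ as $x\to0$. Since $c>0$, it is negative for large $x$ by Property \ref{pos}(ii). So the two measures are not comparable.

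The sequence (\ref{seq}) now follows from Theorem \ref{rate}(ii).

(c) The recursion for divided differences gives, for $N_0<N_1<N_2$,
\begin{align*}
D_A(N_0,N_2)-D_A(N_0,N_1)&=(N_1^{-2}-N_2^{-2})\,D_A(N_0,N_1,N_2),\\
D_A(N_1,N_2)-D_A(N_0,N_2)&=(N_0^{-2}-N_1^{-2})\,D_A(N_0,N_1,N_2).
\end{align*}
By Theorem \ref{orders}, $D_A(M,N)\le D_A(M,N')\le D_A(M',N')$. By (\ref{cm}) with $k=2$, the symbol of a first difference is at most $|c_A|z^2$. The symbol $z^2$ corresponds to the profile $\frac1{32}(x^{-2}-(x+1)^{-2})$, and this gives the upper bound. All three symbols are asymptotic to $|c_A|z^2$ at $0$. By Property \ref{pos}(ii) and (\ref{phi}), the quotients of the three measures tend to $1$ as $u\to0$, so the constants are best possible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{table}}]
Take $k=1$ if $B=I$ and $k=2$ if $B=h$. The symbol $S(z)=R_B(z/N)-R_A(z/M)$ of $B_N-A_M$ has the sign of
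\[
G(z)=M^{-2}U_{A,k}(z/M)-N^{-2}U_{B,k}(z/N).
\]
By Proposition \ref{sep}, $G$ is nondecreasing. Also $G(0+)=k(|c_A|M^{-2}-|c_B|N^{-2})$, and $c_A/c_B=\tau^2$.

(a) If $M\le\tau N$, then $G\ge0$, so $S\ge0$ and Property \ref{pos}(i) applies. If $M>\tau N$, the profile is negative for large $x$ by Property \ref{pos}(ii).

(b) As $z\to\infty$,
\[
R_\Delta(z)\sim2ze^{-z},\qquad R_I(z)\sim2/z,\qquad R_h(z)\sim\sqrt{8/(\pi z)} .
\]
So $zS(z)$ is bounded below by a positive constant for large $z$. Since $G$ is nondecreasing, $-S(z)(1-e^{-2z})/(8z)$ satisfies the hypothesis of Lemma \ref{sign} for some $z_0$. Let $\kappa$ be the profile of $A_M-B_N$. Then $e^{2xz_0}\kappa(x)$ is nondecreasing, and its limit at $0$ is $b_A(M)-b_B(N)$. Hence $\kappa\ge0$ exactly when this limit is nonnegative. Moreover,
\[
\kappa''(x)=-\frac12\int_0^\infty e^{-2xz}(1-e^{-2z})\,zS(z)\,dz\longrightarrow-\infty\qquad(x\to0),
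\]
so the difference is not convex.

(c) Let $N\le2M$ and $y=z/(2M)$. Since $R_\Psi$ increases,
\[
R_\Psi(z/N)-R_T(z/M)\ge y\coth y+\frac1{y\coth y}-2\ge0,
\]
and Property \ref{pos}(i) applies. If $N>2M$, then $c_\Psi N^{-2}<c_TM^{-2}$, and the inequality fails by Property \ref{pos}(ii). Finally, for all $M$ and $N$ the symbol of $\Psi_N-T_M$ tends to $+\infty$. Its profile is therefore positive near $0$.
\end{proof}

\section{Sequences of Inequalities for Density Matrices}

Let $\rho,\sigma$ be positive definite matrices of trace one, and put $\rho_t=(1-t)\rho+t\sigma$. The sum $\sum_ip_i^sq_i^{1-s}$ has two standard extensions, that of Petz \cite{pet} and the sandwiched one \cite{mul,wwy}:
\[
\overline W_s(\rho,\sigma)=\Tr\rho^s\sigma^{1-s},\qquad
\widetilde W_s(\rho,\sigma)=\Tr\big(\sigma^{\gamma/2}\rho\,\sigma^{\gamma/2}\big)^s,\quad\gamma=\frac{1-s}s .
\]
With $W_s$ either of these, set
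\[
\zeta_s(\rho\|\sigma)=\frac{W_s(\rho,\sigma)+W_s(\sigma,\rho)-2}{s(s-1)},
\]
and define subdivisions by (\ref{def}). These measures have no profile, so a different argument is needed.

\begin{theorem}\label{quantum}
Let $s\ne0,1$. Suppose that $-1\le s\le2$ in the Petz case and $\frac12\le s\le2$ in the sandwiched case. Then $\zeta_s^{[N]}(\rho\|\sigma)$ is nondecreasing in $N$ if $0<s<1$, and nonincreasing otherwise. In particular, for the fidelity $F(\rho,\sigma)=\Tr(\sigma^{1/2}\rho\,\sigma^{1/2})^{1/2}$, the sequence
\[
N\sum_{j=1}^N\Big[1-F\big(\rho_{(j-1)/N},\rho_{j/N}\big)\Big]
\]
is nondecreasing.
\end{theorem}

For a real kernel $K$ on $[0,1]^2$ and $t_j=j/N$, put
\[
E_N(K)=N\sum_{j=1}^N\big[K(t_j,t_j)+K(t_{j-1},t_{j-1})-K(t_j,t_{j-1})-K(t_{j-1},t_j)\big].
\]
Let $\mathcal G$ be the set of kernels for which $E_N(K)$ is nondecreasing in $N$. It is a convex cone, closed under pointwise limits and under convergent integrals with positive weights. If $K$ is affine in one of its variables, then $E_N(K)$ telescopes and does not depend on $N$. Such terms may be added or removed freely.

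We recall three facts from the theory of L\"owner and Kraus; see \cite[Ch.~V]{bha} and \cite{kua}.

\begin{itemize}
\item[(F1)] Up to affine terms, the operator convex functions on a bounded open interval with midpoint $t_0$ are the positive mixtures of the functions $(t-t_0)^2/\lambda(t)$, with $\lambda$ affine and positive on the interval. Each of these is an affine function plus a positive multiple of $t^2$ or of $1/\lambda(t)$.
\item[(F2)] Suppose that $\varphi$ is holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and has $\im\varphi\ge0$ in the upper half-plane. Then $\varphi(x)=\int_{[0,1]}\frac{x}{(1-y)x+y}\,d\mu(y)$ for a finite positive measure $\mu$.
\item[(F3)] On $(0,\infty)$, the function $y^r$ is operator increasing and operator concave for $0\le r\le1$. It is operator decreasing and operator convex for $-1\le r\le0$, and operator convex for $1\le r\le2$.
\end{itemize}

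\begin{proposition}\label{prod}
If $g_1,g_2$ are operator convex on an open interval containing $[0,1]$, then $g_1(t)g_2(t')$ belongs to $\mathcal G$.
\end{proposition}

\begin{proof}
We have $1/\lambda(t)=\int_0^\infty e^{-y\lambda(t)}dy$ and $t^2=\lim_{y\to0}2(e^{yt}-1-yt)/y^2$. By (F1), it suffices to treat $K=e^{2at}e^{2bt'}$ with $a,b$ real. Write $\sh y=(\sinh y)/y$. Summing a geometric series gives
\[
E_N(K)=4e^{a+b}\sh(a+b)\cdot ab\,\frac{\sh(a\epsilon)\sh(b\epsilon)}{\sh((a+b)\epsilon)},\qquad\epsilon=\frac1N .
\]
Let $\chi(y)=y\coth y-1$. Then $\chi(0)=0$ and $\chi''(y)=2\chi(y)/\sinh^2y>0$. Applying $\epsilon\,d/d\epsilon$ to the logarithm of the last fraction, we get
\[
\chi(a\epsilon)+\chi(b\epsilon)-\chi((a+b)\epsilon)=-\int_0^{a\epsilon}\!\!\int_0^{b\epsilon}\chi''(y+y')\,dy'\,dy .
\]
This has the sign of $-ab$. So $E_N(K)$ is nonincreasing in $\epsilon$.
\end{proof}

Fix $\alpha<0$ and $\beta>1$ such that $\rho_\alpha$ and $\rho_\beta$ are positive definite. For a matrix $X$ with real spectrum, let $n_s(X)$ be the sum of $|\lambda|^s$ over its negative eigenvalues $\lambda$, counted with multiplicity. The next proposition is a counterpart, for powers, of Frenkel's integral formula for relative entropy \cite{fre}.

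\begin{proposition}\label{cauchy}
Let $X_t$ be a Hermitian matrix depending affinely on $t$, positive definite for $\alpha\le t\le\beta$. If $0<s<2$, there are constants $c_0,c_1$ such that, for $0\le t\le1$,
\[
\Tr X_t^s=c_0+c_1t-\frac{\sin\pi s}\pi\int_{\mathbb R\setminus[\alpha,\beta]}\frac{t^2}{a^2|a-t|}\,n_s(X_a)\,da .
\]
\end{proposition}

\begin{proof}
Cut the plane along $(-\infty,\alpha]$ and $[\beta,\infty)$. We have
\[
(\beta-\alpha)X_z=(\beta-z)X_\alpha+(z-\alpha)X_\beta .
\]
In the cut plane, the principal arguments of $\beta-z$ and $z-\alpha$ differ by less than $\pi$. The eigenvalues of $X_z$ are therefore nonzero, with arguments between these two. Hence $k(z)=\Tr X_z^s$, with the principal power, is holomorphic there, and it is $O(|z|^s)$ at infinity.

By continuity of eigenvalues, $k$ extends continuously to each side of the cuts. As $z\to a+i0$, an eigenvalue with negative limit acquires the argument $-\pi$ if $a>\beta$, and $\pi$ if $a<\alpha$. Thus
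\[
\im k(a+i0)=-\operatorname{sign}(a)\sin(\pi s)\,n_s(X_a).
\]
Apply the residue theorem to $t^2k(z)/(z^2(z-t))$. The large circle contributes nothing in the limit, because $s<2$. We obtain
\[
k(t)-k(0)-tk'(0)=\frac1\pi\int_{\mathbb R\setminus[\alpha,\beta]}\frac{t^2\,\im k(a+i0)}{a^2(a-t)}\,da,
\]
which is the assertion.
\end{proof}

The following proof adapts Epstein's method \cite{eps} to the negative part of a spectrum.

\begin{proposition}\label{neg}
Let $\frac12\le s<2$, $s\ne1$, and let $H$ be Hermitian and invertible. On $(\alpha,\beta)$, the function $g(t)=n_s(H\rho_t^\gamma)$ is operator concave if $s<1$ and operator convex if $s>1$.
\end{proposition}

\begin{proof}
If $H$ is positive definite, then $g=0$. So assume that $H$ has a negative eigenvalue. Note that $0<|\gamma|\le1$. For $|\vartheta|<\pi$, let $\Sigma(\vartheta)$ be the set of nonzero complex numbers with argument between $0$ and $\vartheta$, endpoints included. For $x\notin(-\infty,0]$, put
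\[
\theta=\arg x,\qquad X=\rho_\alpha+x\rho_\beta,\qquad Y=X^\gamma .
\]

We claim that $v^*Yv\in\Sigma(\gamma\theta)$ for every vector $v\ne0$. Let $\theta>0$. Then $\im X>0$ and $\im(e^{-i\theta}X)<0$, where $\im X=(X-X^*)/2i$. For $0<r<1$, apply the formula
\[
X^r=\frac{\sin\pi r}\pi\int_0^\infty\big(1-y(X+y)^{-1}\big)y^{r-1}dy
\]
to $X$ and to $e^{-i\theta}X$. It gives $\im X^r>0$ and $\im(e^{-ir\theta}X^r)<0$. This proves the claim for $0<\gamma\le1$. For $\gamma<0$, use $v^*Z^{-1}v=\overline{w^*Zw}$, where $Z=X^{-\gamma}$ and $w=Z^{-1}v$. The case $\theta<0$ follows by taking adjoints, and $\theta=0$ is clear.

If $HYv=\lambda v$ with $v\ne0$, then $\lambda\ne0$, and $\lambda\,\overline{v^*Yv}=(Yv)^*H(Yv)$ is real. So $\lambda$ lies in $\Sigma(\gamma\theta)$ or in $-\Sigma(\gamma\theta)$. These two groups of eigenvalues are distinguished by the sign of $\re(e^{-i\gamma\theta/2}\lambda)$, and they never meet as $x$ varies. The second group is nonempty for $x>0$ by the law of inertia, and hence for all $x$. Therefore
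\[
V(x)=\sum_{\lambda\in-\Sigma(\gamma\theta)}(-\lambda)^s
\]
is holomorphic off $(-\infty,0]$. Since $\gamma s=1-s$ and $|1-s|<1$, it takes its value in $\Sigma((1-s)\theta)$. Thus $\varphi=V^{1/(1-s)}$ takes its value in $\Sigma(\theta)$, and (F2) applies.

Put $x=(t-\alpha)/(\beta-t)$. By homogeneity,
\[
g(t)^{1/(1-s)}=\frac{\beta-t}{\beta-\alpha}\,\varphi(x)
=\frac1{\beta-\alpha}\int_{[0,1]}\frac{(t-\alpha)(\beta-t)}{\lambda_y(t)}\,d\mu(y),
\]
where $\lambda_y(t)=(1-y)(t-\alpha)+y(\beta-t)$. The integrand is an affine function minus $y(1-y)(2t-\alpha-\beta)^2/\lambda_y(t)$. By (F1), $g^{1/(1-s)}$ is operator concave. Composing it with the power $1-s$ and using (F3), we get the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{quantum}}]
Let $K(t,t')=W_s(\rho_t,\rho_{t'})$. Since $K(t,t)=1$, we have $E_N(K)=s(1-s)\zeta_s^{[N]}(\rho\|\sigma)$. So we must show that $K\in\mathcal G$.

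\smallskip\noindent
(i) \textbf{For $\overline W_s$:} By (F3), $K=\Tr f_1(\rho_t)f_2(\rho_{t'})$ with $f_1,f_2$ operator convex on $(0,2)$; for $0<s<1$ we change the signs of both powers. By (F1), it suffices to treat the case where each of $f_1,f_2$ is $y^2$ or $1/\lambda(y)$. Now $\rho_t^2$ is an affine function plus $t^2(\sigma-\rho)^2$. Next, write $\lambda(\rho_t)=Z_0+tZ_1$ and diagonalize $Z_0^{-1/2}Z_1Z_0^{-1/2}$. This gives
\[
\lambda(\rho_t)^{-1}=\sum_j\frac{\Pi_j}{1+u_jt},\qquad\Pi_j\ge0,\quad u_j>-1 .
\]
In both cases we have, up to an affine term, a sum of positive semidefinite matrices multiplied by operator convex functions of $t$. The trace of a product of two positive semidefinite matrices is nonnegative. Hence Proposition \ref{prod} gives $K\in\mathcal G$.

\smallskip\noindent
(ii) \textbf{For $\widetilde W_s$:} Let $s<2$, and apply Proposition \ref{cauchy} to $X_t=\rho_{t'}^{\gamma/2}\rho_t\rho_{t'}^{\gamma/2}$. Up to a kernel affine in $t$,
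\[
K(t,t')=\frac1\pi\int_{\mathbb R\setminus[\alpha,\beta]}\frac{t^2}{a^2|a-t|}\cdot\Big[-\sin(\pi s)\,n_s\big(\rho_a\rho_{t'}^\gamma\big)\Big]da .
\]
The first factor is operator convex in $t$. The matrix $\rho_a$ is invertible for all but finitely many $a$, and then the bracket is operator convex in $t'$ by Proposition \ref{neg}. Proposition \ref{prod} gives $K\in\mathcal G$. The case $s=2$ follows by continuity. At $s=\frac12$ we have $\zeta_{1/2}=8(1-F)$, which gives the last assertion.
\end{proof}

\section{Final Remarks}

\begin{remark}
For the Hellinger discrimination, Theorem \ref{main} reads
\begin{gather*}
h\le4d\le h_3\le h_4\le\dots\le\tfrac18J,\\
\tfrac43D_{dh}\le\tfrac{36}5(h_3-4d)\le\tfrac{144}7(h_4-h_3)\le\cdots,\\
D_{Jh}\le4D_{Jd}\le9\big(\tfrac18J-h_3\big)\le\dots\le\frac1{768}\sum_{i=1}^n\frac{(p_i-q_i)^4(p_i+q_i)}{p_i^2q_i^2}.
\end{gather*}
The constant $4$ in the inequality $D_{Jh}\le4D_{Jd}$ of \cite{tan2} is thus the square of the number of steps.
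\end{remark}

\begin{remark}
Evaluating the finite sums in Theorem \ref{table}(b), we find
\[
I\le\Delta_M\iff M\ge3,\qquad h\le I_M\iff M\ge4,\qquad h\le\Delta_M\iff M\ge8 .
\]
These inequalities cannot be proved by applying Lemma \ref{csi} to the difference, since the difference is not convex.
\end{remark}

\begin{remark}
For $A=\Delta,I,h$, the profile of $A_1$ is $1/(8x+4)+O(x^{-3})$ at infinity. So $8b_A(N)-\ln N$ has a finite limit $\eta_A$. For the three pairs in Theorem \ref{table}, the least $M$ with $B_N\le A_M$ is therefore asymptotic to $e^{\eta_B-\eta_A}N$. Numerically, the factors are about $2.20$, $3.44$ and $7.59$. When $M$ lies strictly between $\tau N$ and this least value, the two measures are not comparable.
\end{remark}

\begin{remark}
All seven measures in (\ref{chain}) have positive symbols, and hence convex rates. By Theorem \ref{rate}, each is the $N$-fold subdivision of a unique member of $\mathcal F$, for every $N$. For instance, the measure with symbol $R_h(2z)$ is related to $h$ as $h$ is related to $4d$.
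\end{remark}

\begin{remark}
We do not claim that the ranges of $s$ in Theorem \ref{quantum} are maximal. We have also not classified the comparisons between subdivisions of two arbitrary members of the families $\zeta_s$ and $\xi_s$.
\end{remark}

\end{document}
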